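# The Area Under the Learning Curve in Model Selection Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider aggregation of a dictionary of $M$ functions under squared loss with responses in $[0,1]$. Uniform guarantees bound the height of the learning curve, and universal guarantees bound its eventual decay. Neither limits how long a fixed problem can remain hard. We measure this by the *area* under the curve: the sum, over all sample sizes, of the positive part of the excess risk. For finite dictionaries, we show that the minimax area is $(\frac12+o(1))\log M$. For any $\varepsilon>0$, one estimator has area $(\frac12+\varepsilon)\log M+O_\varepsilon(\log(2/\delta))$ with probability $1-\delta$, is minimax optimal along the tail, and has zero excess risk with exponential probability. $Q$-aggregation has the last two properties, but its area can be of order $M$ or more. For countable dictionaries with values away from $0$ and $1$, a Kraft inequality describes the achievable areas. The main tool is a black-box conversion that removes all cancellation between positive and negative terms from a cumulative risk bound, while preserving its leading constant.

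## 1 Introduction

In *model selection aggregation*, a learner knows a dictionary $\mathcal F=\{f_1,f_2,\dots\}$ of functions $\mathcal X\to[0,1]$ and observes i.i.d. pairs $Z_t=(X_t,Y_t)$ from an arbitrary distribution $P$ on $\mathcal X\times[0,1]$. After $n$ observations it returns a predictor $\hat f_n$, which is judged by its excess risk
$$\mathcal E(f)=R(f)-R^\star,\qquad R(f)=\mathbb E(f(X)-Y)^2,\qquad R^\star=\inf_{f\in\mathcal F}R(f).$$

For $|\mathcal F|=M$, Høgsgaard, Rebeschini and Wegel [10] show that $Q$-aggregation meets two benchmarks at once. It is *minimax optimal along the tail* [12]: for a universal constant $C$ and all $P,\mathcal F,n,\delta$,
$$\mathbb P\big(\mathcal E(\hat f_n)>C\log(2M/\delta)/n\big)\le\delta.\tag{1}$$
It also has *zero excess risk with exponential probability*: for each $(P,\mathcal F)$ there are $C',c'>0$ such that, for all $n$,
$$\mathbb P\big(\mathcal E(\hat f_n)>0\big)\le C'e^{-c'n}.\tag{2}$$

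Figure 1 of [10] illustrates this with curves of the form $n\mapsto ae^{-an}$. Each touches the envelope $1/(en)$ once and then falls away. Each encloses unit area, while the envelope encloses infinite area. The picture suggests that the minimax rate is assembled from many problems, each of which is hard only briefly.

This does not follow from (1) and (2). Since $c'$ can be arbitrarily small, both allow a single curve to follow the envelope over arbitrarily many orders of magnitude of $n$.

> **Question:** *Must some fixed problem be hard at many sample sizes? How small can the area under every learning curve be?*

Online learning seems to give an answer, since Vovk's aggregating algorithm [21] satisfies
$$\sum_{n<N}\mathbb E\,\mathcal E(\hat f_n)\le\tfrac12\log M\qquad\text{for all }N.\tag{3}$$
But an aggregate can beat every element of the dictionary, so the excess risks in (3) have both signs. The sum of their positive parts can be arbitrarily large for an algorithm with constant regret, even when $M=2$ (Proposition 1). We show that a different algorithm achieves (3) without any cancellation, with the same leading constant, and together with (1) and (2).

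### 1.1 Definitions and Preliminaries

Logarithms are natural, $x_+=\max\{x,0\}$, and $C$ denotes a universal constant that may change between occurrences. An algorithm receives $\mathcal F$ and computes $\hat f_n$ from $Z_1,\dots,Z_n$ for each $n\ge0$. All maps are measurable, and ties are broken measurably. We write $Pg=\mathbb Eg(Z)$, $P_mg$ for the mean of $g$ over a specified block of $m$ observations, and $\widehat R$ for empirical risk.

**Definition 1.** The *area* of an algorithm and the *minimax area* are
$$\operatorname{Area}=\sum_{n=0}^\infty\mathcal E(\hat f_n)_+,\qquad \mathfrak A(M)=\inf_{\text{algorithms}}\ \sup_{P,\ |\mathcal F|\le M}\mathbb E[\operatorname{Area}].$$

**Definition 2.** A loss $\ell(v,z)$, with $v$ in a convex set $V$, is *regular* if it takes values in $[0,1]$ and $v\mapsto e^{-\ell(v,z)/2}$ is concave for each $z$. Its risk is $L(v)=\mathbb E\,\ell(v,Z)$.

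Squared loss on $[0,1]$-valued functions is regular. So is the *mix loss*, defined for probability vectors $w$ on the dictionary by
$$\ell(w,z)=-\tfrac12\log p_w(z),\qquad p_w=\sum_jw_jp_j,\qquad p_j(x,y)=e^{-2(f_j(x)-y)^2}.$$
We use the mixability of squared loss in the following form [21]: the predictor $\sigma_w(x)=\frac12\big(1+\ell(w,(x,0))-\ell(w,(x,1))\big)$ satisfies
$$(\sigma_w(x)-y)^2\le\ell(w,(x,y))\qquad\text{for all }x\in\mathcal X,\ y\in[0,1].\tag{4}$$
Finally, for $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1)$, we abbreviate
$$\operatorname{Rem}(\varepsilon,\delta)=C\big(\varepsilon^{-2}\log(1/\varepsilon)+\varepsilon^{-1}\log(1/\delta)\big).$$

### 1.2 Summary of Main Results

**Theorem** (Consequence of Theorems 2 and 4). *The minimax area is $\mathfrak A(M)=(\frac12+o(1))\log M$. For each $\varepsilon\in(0,\frac12]$, one algorithm satisfies (1) with a constant depending only on $\varepsilon$, satisfies (2), and has*
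$$\operatorname{Area}\le(\tfrac12+\varepsilon)\log M+\operatorname{Rem}(\varepsilon,\delta)$$
*with probability at least $1-\delta$, for all $P$, $\mathcal F$ and $\delta$.*

A single rectangle under the minimax envelope, of width $n$ and height of order $\log(M)/n$, already has area of order $\log M$. The entire learning curve can therefore enclose no more area, up to a constant, than one such rectangle. The standard estimators are far from this.

| | ERM | Exp. weights | Progressive mixture | BOA | Star | $Q$-agg. | Theorem 2 |
|---|---|---|---|---|---|---|---|
| Uniform tail (1) | ✗ | ✗ | ✗ | ✓ | ✓ | ✓ | ✓ |
| Zero excess risk (2) | ✓ | ✗ | ✗ | ✗ | ✗ | ✓ | ✓ |
| Worst-case expected area | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\Omega(M)$ | $(\frac12+\varepsilon)\log M+O_\varepsilon(1)$ |

*Table 1. ERM is empirical risk minimization and BOA is Bernstein online aggregation. For the known estimators, the first two rows are from [10], and the last row is established in Section 2.*

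The upper bound rests on Theorem 1, which applies to any algorithm and any regular loss. It converts a bound on the *signed* partial sums of the excess risk into a bound on the sum of the positive parts.

For countable dictionaries, $\log M$ is replaced by a Kullback–Leibler divergence from a prior (Theorem 3). Dependence on a prior is unavoidable for every dictionary with values bounded away from $0$ and $1$ (Theorem 4).

### 1.3 Related Work and Background

**Aggregation.** Audibert [1] showed that negative excess risk can hide poor deviations behind a good expectation. Optimal deviations are attained by his star estimator, by $Q$-aggregation [5, 12], and by averages of online algorithms with a second-order correction [9, 22]. Exponential weights at high temperature is optimal in expectation [11]. These results concern one sample size or a signed sum.

The closest bound is the local inequality of Mourtada, Vaškevičius and Zhivotovskiy [15, Theorem 3] for $Q$-aggregation with an entropic penalty. Its complexity term sums to $O(\log M)$ over $n$. It also contains a term of order $\log(3/\delta)/n$, so it gives no finite bound on the area.

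**Cumulative risk.** When the labels are binary and the regression function belongs to $\mathcal F$, the excess risks are nonnegative and (3) goes back to Solomonoff [19]; see also Barron [2]. Under Bernstein or central conditions, one can likewise work with nonnegative terms [7]. We make no such assumption. The effect of mixtures outperforming the best model on Bayesian inference is studied in [8]. Cumulative criteria that forbid cancellation are used in constrained reinforcement learning [6, 16].

**Techniques.** Our online component is Soft-Bayes [17], a form of the Prod algorithm [4]. Lemma 2 adapts the analysis of $Q$-aggregation [5, 12] to curvature measured by loss differences, as in [9]. Favoring one candidate through the prior follows [10, Theorem 12]. Comparing a new predictor with earlier ones is familiar from monotone learning [3, 14]. The new step is to show that infinitely many such comparisons can be paid for by a small fraction of the cumulative risk plus a constant. The lower bound is the classical redundancy argument of universal coding [13].

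## 2 Finite Hypothesis Spaces

In the examples of this section, $X$ is deterministic and predictors are identified with numbers. We write $\bar Y_n$ for the mean of the first $n$ labels. The estimators are defined as in [10].

### 2.1 Warm-up: Selection, Exponential Weights and Averaging

**Proposition 1.** *For $M=2$, the worst-case expected area is infinite for ERM, for exponential weights at any fixed temperature $\beta$, for the progressive mixture, and for BOA.*

*Proof.* Let $\mathcal F=\{0,1\}$ and $Y\sim\operatorname{Bernoulli}(\frac12-\mu)$, where $\mu=N^{-1/2}$ and $N$ is large. For $N\le n\le2N$, the Berry–Esseen theorem gives $\mathbb P(\bar Y_n\ge\frac12+\mu)\ge c$ for a universal $c>0$. On this event, ERM and exponential weights return some $a\ge1-e^{-2\sqrt N/\beta}$, whose excess risk is $a(a-1+2\mu)\ge\mu$. The expected area is thus at least $c\sqrt N$.

The other two estimators average $n+1$ convex combinations of the dictionary, the first of which is uniform. For $\mathcal F=\{\frac12,1\}$ and $Y=0$, this gives $\hat f_n\ge\frac12+\frac1{4(n+1)}$ and $\mathcal E(\hat f_n)\ge\frac1{4(n+1)}$. ∎

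For $\beta\ge2$, exponential weights has regret at most $\beta\log2$ in the first example, so its regret bound relies on cancellation. The star estimator has infinite expected area by [10, Proposition 3].

### 2.2 $Q$-aggregation

The estimator of [10, Theorem 5] returns $f_\rho=\sum_j\rho_jf_j$, where $\rho$ minimizes $\frac12\widehat R(f_\rho)+\frac12\sum_j\rho_j\widehat R(f_j)$ over the simplex. By Jensen's inequality,
$$\widehat R(\hat f_n)\le\min_j\widehat R(f_j).\tag{5}$$
This property alone forces a large area. For $M\ge3$, let
$$\mathcal F_M=\{\tfrac12\}\cup\{\tfrac12+2^{-j}:1\le j\le M-1\}.$$

**Proposition 2.** *On $\mathcal F_M$ with $Y\sim\operatorname{Bernoulli}(\frac12)$, every estimator satisfying (5) has $\mathbb E\,\mathcal E(\hat f_n)\ge\frac1{64n}$ for $1\le n\le4^{M-3}$. Hence $\mathbb E[\operatorname{Area}]\ge(M-3)/50$.*

*Proof.* Put $u=\bar Y_n-\frac12$. If $u\ge2^{1-M}$, some dictionary element is within $u/2$ of $\bar Y_n$. By (5), so is $\hat f_n$, and then $\mathcal E(\hat f_n)=(\hat f_n-\frac12)^2\ge u^2/4$. By symmetry, $\mathbb E[u_+^2]=\frac1{8n}$. Therefore $\mathbb E\,\mathcal E(\hat f_n)\ge\frac14(\frac1{8n}-4^{1-M})$, which is at least $\frac1{64n}$ in the stated range. Summing gives at least $(M-3)\log(4)/64$. ∎

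### 2.3 Removing Cancellation

$Q$-aggregation is still useful if we apply it to the past outputs of another algorithm.

Fix a regular loss. Given candidates $v_1,\dots,v_k\in V$, penalties $h_i\ge0$ and a block of $m$ observations, put $\ell_i=\ell(v_i,\cdot)$ and $D_{ij}=(\ell_i-\ell_j)^2$. The **$Q$-step** returns $\hat v=\sum_i\hat\rho_iv_i$, where $\hat\rho$ minimizes over the simplex
$$\sum_i\rho_i\Big(P_m\ell_i+\frac{128h_i}m\Big)-\frac1{32}\sum_{i,i'}\rho_i\rho_{i'}P_mD_{ii'}.\tag{6}$$

For $\gamma\in(0,\frac14]$, set
$$\lambda=1+\gamma,\qquad H=\log(64/\gamma),\qquad m_k=\lceil\lambda^k/\gamma\rceil,\qquad t_k=m_1+\dots+m_k,$$
with $t_0=0$. Block $k$ consists of the $Z_t$ with $t_{k-1}<t\le t_k$.

**Algorithm 1** ($Q$-aggregation over the past). The input is any sequence $g_n=g_n(Z_1,\dots,Z_n)\in V$, $n\ge0$. For $n<t_3$, output $\tilde g_n=g_0$. For each $k\ge1$:

1. Let $v_k$ be the average of the $g_n$ with $t_{k-1}\le n<t_k$.
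2. Let $\hat v_k$ be the $Q$-step of $v_1,\dots,v_k$ on block $k+1$, with penalties $h_i=H(k-i)$.
3. Output $\tilde g_n=\hat v_k$ for $t_{k+2}\le n<t_{k+3}$.

The delay in step 3 leaves block $k+2$ available for Section 2.4.

**Theorem 1.** *Fix $P$, a level $r\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $N$,*
$$\sum_{n<N}\big(L(\tilde g_n)-r\big)_+\le(1+\gamma)^6\max_{0\le t\le N}\sum_{n<t}\big(L(g_n)-r\big)+\frac{C\log(1/\gamma)}{\gamma^2}+128\log\frac1\delta.$$

The algorithm does not know $r$ or $\delta$, and the additive terms do not grow with $N$. The proof is in Appendix B.

**Proof Outline.** Let $T$ be the first epoch at which an earlier candidate, or a mixture of two, is detectably below the level $r$. From then on, that candidate or pair keeps the output below $r$, up to errors with geometrically decaying probabilities.

Before $T$, every gain is too small to detect. A gain made long ago must then be tiny, and all the gains together have bounded area. So there is almost no cancellation before $T$.

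The remaining difficulty is that each $Q$-step risks a constant amount of area, and $T$ can be arbitrarily large. We bound this risk by the squared distances between the candidates. Before $T$, those distances are controlled by the candidates' excess over $r$, since otherwise mixing two of them would give a detectable gain. The comparisons therefore cost only a $\gamma$-fraction of the area already incurred, plus a constant.

### 2.4 An Estimator with Optimal Area

Fix $\varepsilon\in(0,\frac12]$ and let $\gamma=\varepsilon/10$. We run Algorithm 1 with the mix loss on the Soft-Bayes weights $g_n=w_n$, defined from a prior $\pi$ by
$$w_0=\pi,\qquad w_{n+1,j}=w_{n,j}\Big(\gamma+(1-\gamma)\frac{p_j(Z_{n+1})}{p_{w_n}(Z_{n+1})}\Big).\tag{7}$$
In this section $\pi$ is uniform. Predicting with $\sigma_{\tilde g_n}$ already gives the area bound. To obtain (2) as well, we add one step.

Let $\psi_{ij}(x)=(p_j/p_i)(x,1)-(p_j/p_i)(x,0)$. Enumerate as $u_1,u_2,\dots$ the functions $f_i+\psi_{ij}/s$, clipped to $[0,1]$, for $i,j\le M$ and $s\in\mathbb N$.

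**Algorithm 2** (Commitment step). The input is a weight vector $w$ with positive entries and a block of $m$ observations. Put $\tau=m^{-1/4}$. Call $j$ *confirmed* if every $f_i$ either agrees with $f_j$ on the block or satisfies $P_m[p_i/p_j]\le1-\tau$. Use the first rule that applies.

1. If $(2^M+5m)e^{-\sqrt m/256}>m^{-2}$, return $\sigma_w$.
2. If some $j$ is confirmed, take the least one. Let $A$ index the functions that agree with $f_j$ on the block, and let $w^A$ be $w$ conditioned on $A$. Return $\sigma_{w^A}$.
3. Let $u$ minimize $\widehat R$ on the block among $u_1,\dots,u_m$. If $\widehat R(u)\le\min_j\widehat R(f_j)-\tau$, return the $Q$-step of $u$ and $\sigma_w$ on the block, with squared loss and zero penalties.
4. Return $\sigma_w$.

The final estimator is $\hat f_n=\sigma_\pi$ for $n<t_3$. For $t_{k+2}\le n<t_{k+3}$, it is the output of Algorithm 2 on $w=\hat v_k$ and block $k+2$.

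**Theorem 2.** *For every dictionary of size $M$ and every $P$, this estimator has the following properties.*

1. *For every $\delta\in(0,1)$, with probability at least $1-\delta$, $\operatorname{Area}\le(\frac12+\varepsilon)\log M+\operatorname{Rem}(\varepsilon,\delta)$.*
2. *For every $n$, $\mathcal E(\hat f_n)\le\dfrac{20\operatorname{Area}}{\varepsilon(n+1)}$. In particular, for fixed $\varepsilon$, the bound in (1) holds for all $n$ on a single event of probability at least $1-\delta$.*
3. *It has zero excess risk with exponential probability, as in (2).*

The proof is in Appendix D.

### 2.5 A Trade-off for Individual Dictionaries

The rate in (1) is optimal over all dictionaries of size $M$. A particular dictionary can allow a better one: on $\mathcal F_M$, the sample mean has expected excess risk at most $1/(4n)$ for every $P$. Such an improvement is incompatible with small area. The argument is a change of measure, as in [10, Theorem 11] and [23].

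**Proposition 3.** *Let $K\ge1$. Suppose an algorithm for $\mathcal F_M$ satisfies $\mathbb E\,\mathcal E(\hat f_n)\le K/n$ for all $P$ and $n\ge1$. Then, for $Y\sim\operatorname{Bernoulli}(\frac12)$, it has $\mathbb E[\operatorname{Area}]\ge(M-2)e^{-343K}$. Hence area $O(\log M)$ requires $K=\Omega(\log M)$.*

*Proof.* For $64K\le n\le64K\cdot4^{M-2}$, choose $d=2^{-j}$ with $1\le j\le M-1$ and $16K/n\le d^2\le64K/n$. Under $\operatorname{Bernoulli}(\frac12+d)$, Markov's inequality gives $\hat f_n\ge\frac12+\frac d2$ with probability at least $\frac34$.

The divergence of this sample law from that of $\operatorname{Bernoulli}(\frac12)$ is at most $4nd^2\le256K$. By data processing, the same event has probability at least $\exp(-\frac43(256K+\log2))\ge e^{-343K}$ under $\operatorname{Bernoulli}(\frac12)$. On it, the excess risk is at least $d^2/4\ge1/n$. The sum of $1/n$ over the stated range is at least $M-2$. ∎

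## 3 Countably Infinite Hypothesis Spaces

### 3.1 A Regret Bound on Every Set of Sample Sizes

Let $\mathcal F$ be countable and let $\pi$ be a prior with positive entries. Run Algorithm 1 on (7) with $\gamma=\varepsilon/10$, and predict with $\hat f_n=\sigma_{\tilde g_n}$.

**Theorem 3.** *For every $P$, every distribution $\rho$ on $\mathcal F$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{n=0}^\infty\Big(R(\hat f_n)-\sum_j\rho_jR(f_j)\Big)_+\le(\tfrac12+\varepsilon)\operatorname{KL}(\rho,\pi)+\operatorname{Rem}(\varepsilon,\delta).$$

The proof is in Appendix C. Equivalently, the right-hand side bounds the cumulative excess over $\rho$ on *every* set of sample sizes, including sets chosen in hindsight. If $f_j$ attains $R^\star$, the area is at most $(\frac12+\varepsilon)\log(1/\pi_j)+\operatorname{Rem}(\varepsilon,\delta)$. In particular, it is almost surely finite whenever the infimum is attained.

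### 3.2 Tightness: A Kraft Inequality

**Theorem 4.** *Let $\mathcal F$ be finite or countable, with values in $[\alpha,1-\alpha]$ for some $\alpha\in(0,\frac12)$. Let $\mu$ be a distribution under which no two of its elements agree almost surely. Let $P_j$ be given by $X\sim\mu$ and $Y\mid X\sim\operatorname{Bernoulli}(f_j(X))$. For any algorithm, the expected areas $A_j$ under $P_j$ satisfy*
$$\sum_j\exp\Big(-\frac{A_j}{2\alpha(1-\alpha)}\Big)\le1.$$

*Proof.* Under $P_j$ we have $\mathcal E(f)=\|f-f_j\|_{L^2(\mu)}^2$, so we may clip all outputs to $[\alpha,1-\alpha]$. Let $Q_N$ be the law of $N$ pairs generated successively by $X_{n+1}\sim\mu$ and $Y_{n+1}\sim\operatorname{Bernoulli}(\hat f_n(X_{n+1}))$. On $[\alpha,1-\alpha]$, the binary divergence satisfies $\operatorname{kl}(p,q)\le(p-q)^2/(2\alpha(1-\alpha))$. The chain rule gives
$$\operatorname{KL}(P_j^N,Q_N)\le\frac{A_j}{2\alpha(1-\alpha)}.$$

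Fix a finite $J\le|\mathcal F|$. For $j\le J$, let $E_{j,N}$ be the event that $f_j$ is the first empirical risk minimizer among $f_1,\dots,f_J$. These events are disjoint, and $P_j^N(E_{j,N})\to1$. Data processing therefore yields
$$\liminf_{N\to\infty}Q_N(E_{j,N})\ge\exp\Big(-\frac{A_j}{2\alpha(1-\alpha)}\Big).$$
Sum over $j\le J$ and let $J$ increase. ∎

Conversely, suppose real numbers $A_j$ satisfy $\sum_je^{-2A_j}\le1$, and choose $\pi_j\ge e^{-2A_j}$. Theorem 3 gives expected area at most $(1+2\varepsilon)A_j+O_\varepsilon(1)$ under *every* distribution for which $f_j$ is optimal. The exponents in the necessary and sufficient conditions differ only by the factor $4\alpha(1-\alpha)$, which tends to one as $\alpha\to\frac12$.

**Corollary 1.** *As $M\to\infty$,*
$$\tfrac12\log M\le\mathfrak A(M)\le\tfrac12\log M+O\big((\log M)^{2/3}\log\log M\big).$$

*Proof.* For $M$ distinct constants in $[\alpha,1-\alpha]$, Theorem 4 gives $\max_jA_j\ge2\alpha(1-\alpha)\log M$. Let $\alpha\to\frac12$. For the upper bound, integrate the tail in Theorem 2 and take $\varepsilon=(\log M)^{-1/3}$. ∎

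## 4 Conclusion

A fixed aggregation problem need not be hard for long. The smallest worst-case area under the learning curve is $(\frac12+o(1))\log M$, which is also its value when the dictionary contains the regression function. It is compatible, up to a factor $1+\varepsilon$, with minimax tails and exponential universal rates, although those two guarantees together do not imply it.

We do not know whether $\mathfrak A(M)-\frac12\log M$ is bounded, or whether the constant $\frac12$ can be attained by convex combinations of the dictionary. The area of $Q$-aggregation with an entropic penalty, which Proposition 2 does not cover, is also open.

## Appendix A. Preliminary Lemmata

The first lemma collects three standard facts.

**Lemma 1.**

(a) *If $|U|\le\frac12$, then $\mathbb E\exp(\mathbb EU-U-U^2)\le1$.*

(b) *If $U$ takes values in an interval of length $b$, then $\log\mathbb Ee^U\ge\mathbb EU+\frac12e^{-b}\operatorname{Var}U$.*

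(c) *Let $(\chi_k)$ be adapted to a filtration. Suppose the conditional expectation of $e^{\chi_k}$ given the past is at most $1+c_k$, where $c_k\ge0$ is predictable. Then, with probability at least $1-\delta$, $\sum_{k\le K}\chi_k\le\sum_{k\le K}c_k+\log(1/\delta)$ for all $K$.*

*Proof.* (a) Use $e^{-u-u^2}\le1-u$ for $|u|\le\frac12$, followed by $1-\mathbb EU\le e^{-\mathbb EU}$.

(b) For $s\in[0,1]$, the second derivative of $\log\mathbb Ee^{sU}$ is the variance of $U$ under a tilted law whose density is at least $e^{-b}$. It is therefore at least $e^{-b}\operatorname{Var}U$. Apply Taylor's theorem.

(c) Apply Ville's inequality [18, 20] to the supermartingale $\exp\sum_{k\le K}(\chi_k-c_k)$. ∎

**Lemma 2** (The $Q$-step). *Consider a regular loss, fixed candidates $v_1,\dots,v_k$, and penalties with $\sum_ie^{-h_i}\le2$. Put $d_{ij}=PD_{ij}$. There are functions $\zeta_j\ge0$ of the block, with $\mathbb Ee^{\zeta_j}\le5$, such that for all $j,j'$,*
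$$L(\hat v)\le\frac{L(v_j)+L(v_{j'})}2-\frac{d_{jj'}}{128}+\frac{64(h_j+h_{j'})+32(\zeta_j+\zeta_{j'})}m.\tag{8}$$
*If $h_k=0$ and $h_i\ge2$ for all $i<k$, then also*
$$\mathbb Ee^{\zeta_k}\le1+\frac m{512}\sum_{i<k}e^{-h_i}d_{ik}.\tag{9}$$

*Proof.* Write $\langle\cdot\rangle$ for the average over $(i,i')\sim\hat\rho\otimes\hat\rho$. Regularity and Lemma 1(b) with $b=\frac12$ give, pointwise,
$$\ell(\hat v,\cdot)\le-2\log\sum_i\hat\rho_ie^{-\ell_i/2}\le\langle\ell_i\rangle-\frac{e^{-1/2}}8\langle D_{ii'}\rangle\le\langle\ell_i\rangle-\frac{\langle D_{ii'}\rangle}{16}.\tag{10}$$

Fix $j$. For each pair $(i,i')$, define
$$W=D_{ij}+D_{i'j},\qquad U=\frac{\ell_i+\ell_{i'}}2-\ell_j-\frac{D_{ii'}}{16}+\frac W{64},\qquad \xi_{ii'}=\frac m{64}\Big(PU-P_mU-\frac{P_mW}{64}\Big).$$
Since $D_{ii'}\le2W$ and $W\le2$, we have $|U|\le\sqrt{W/2}+W/8\le\sqrt W$. Lemma 1(a), applied to $U/64$ at each observation, gives $\mathbb Ee^{\xi_{ii'}}\le1$.

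Set $\zeta_j=\max_{i,i'}(\xi_{ii'}-h_i-h_{i'})_+$. Then
$$e^{\zeta_j}\le1+\sum_{i,i'}\big(e^{\xi_{ii'}-h_i-h_{i'}}-1\big)_+,\tag{11}$$
so $\mathbb Ee^{\zeta_j}\le5$.

The derivative of (6) at $\hat\rho$ in the direction of vertex $j$ is nonnegative. This condition reads
$$\Big\langle P_mU+\frac{P_mW}{64}+\frac{64(h_i+h_{i'})}m\Big\rangle\le\frac{128h_j}m.$$
Hence $\langle PU\rangle\le(128h_j+64\zeta_j)/m$. By (10), it follows that
$$L(\hat v)+\frac1{32}\sum_i\hat\rho_id_{ij}\le L(v_j)+\frac{128h_j+64\zeta_j}m.$$
Average this inequality for $j$ and $j'$, and use $d_{ij}+d_{ij'}\ge d_{jj'}/2$. This proves (8).

For (9), take $j=k$. The term $(k,k)$ in (11) vanishes because $U=W=0$. Any other term vanishes unless $\xi_{ii'}\ge2$. The function $e^x-1-x$ is nonnegative, and it is at least $e^x/2$ for $x\ge2$. So the expectation of that term is at most
$$2e^{-h_i-h_{i'}}\,\mathbb E\big[e^{\xi_{ii'}}-1-\xi_{ii'}\big]\le-2e^{-h_i-h_{i'}}\,\mathbb E\xi_{ii'}=e^{-h_i-h_{i'}}\frac{m(d_{ik}+d_{i'k})}{2048}.$$
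Summing over $(i,i')$ and using $\sum_ie^{-h_i}\le2$ proves (9). ∎

## Appendix B. Proof of Theorem 1

The block sizes are nondecreasing and satisfy $\lambda^k/\gamma\le m_k\le\lambda^{k+1}/\gamma$. Together with $\lambda^3\le2$, this gives
$$\lambda^{k-i-1}\le\frac{m_k}{m_i}\le\lambda^{k-i+1}\quad(i\le k),\qquad t_k\le\frac{2m_k}\gamma.\tag{12}$$

Put $a_i=L(v_i)-r$ and $S(N)=\max_{0\le t\le N}\sum_{n<t}(L(g_n)-r)$. The function $S$ is nonnegative and nondecreasing. A regular loss is convex, so
$$\sum_{i\le K}m_ia_i\le S(t_K)\qquad\text{for all }K.\tag{13}$$

Let $\mathcal G_k$ be generated by the first $k$ blocks. The candidates $v_1,\dots,v_k$ are $\mathcal G_k$-measurable, and the penalties $H(k-i)$ meet all the conditions of Lemma 2. We apply that lemma conditionally on $\mathcal G_k$, and write $\zeta_j^{(k)}$ for the resulting variables.

**The detection time.** Define
$$\Gamma_{ii'}=\frac{d_{ii'}}{128}-\frac{a_i+a_{i'}}2,\qquad\phi(s)=256H\Big(s+\frac1\gamma\Big).$$
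Let $T\in\mathbb N\cup\{\infty\}$ be the first $k$ for which there are $i\le i'\le k$ with $m_k\Gamma_{ii'}>\phi(k-i)$. If $T<\infty$, let $(I,I')$ be the lexicographically first such pair. The event $\{T\le k\}$, and the values of $T,I,I'$ on it, are $\mathcal G_k$-measurable. These objects are used only in the analysis.

**Epochs $k\ge T$.** For integers $s,u\ge0$, we have $\lambda^u\phi(s)\ge(1+\gamma u)\phi(s)\ge\phi(s+u)$. By (12),
$$m_{k+1}\Gamma_{II'}\ge\lambda^{k-T}\phi(T-I)\ge\phi(k-I)\ge256H(k-I).$$
Apply (8) to the pair $(I,I')$, whose penalties are both at most $H(k-I)$. Since $I\le T$, we obtain
$$m_{k+1}\big(L(\hat v_k)-r\big)_+\le64\chi_k,\qquad\text{where }\chi_k=\Big(\max\{\zeta_I^{(k)},\zeta_{I'}^{(k)}\}-2H(k-T)\Big)_+.\tag{14}$$
Here $\mathbb E[e^{\chi_k}\mid\mathcal G_k]\le1+c_k$ with $c_k=10e^{-2H(k-T)}$, and $\sum_{k\ge T}c_k\le11$.

**Epochs $k<T$.** Apply (8) with $j=j'=k$, and put $\chi_k=\zeta_k^{(k)}$. Then
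$$m_{k+1}\big(L(\hat v_k)-r\big)_+\le\lambda^2m_k(a_k)_++64\chi_k.\tag{15}$$
By (9), $\mathbb E[e^{\chi_k}\mid\mathcal G_k]\le1+c_k$ with
$$c_k=\frac{m_{k+1}}{512}\sum_{i<k}e^{-H(k-i)}d_{ik}.$$

We now bound the sums of $m_k(a_k)_+$ and of $c_k$ along each sample path. Fix an integer $1\le K<T$ and put $b_i=\phi(K-i)/m_K$. By the definition of $T$,
$$\Gamma_{ii'}\le b_i\qquad\text{for all }i\le i'\le K.\tag{16}$$
By (12),
$$\sum_{i\le K}m_ib_i\le\sum_{s\ge0}\lambda^{1-s}\phi(s)=\frac{512H\lambda^2}{\gamma^2}=:B.$$

Taking $i'=i$ in (16) gives $-a_i\le b_i$, so $(a_i)_+\le a_i+b_i$. By (13),
$$\sum_{i\le K}m_i(a_i)_+\le S(t_K)+B.\tag{17}$$

Taking $i'=k>i$ in (16) gives $d_{ik}\le64(a_i)_++64(a_k)_++128b_i$. For $i<k$, we also have $m_{k+1}\le\lambda^{k-i+2}m_i\le2^{k-i}m_i\le2^{k-i}m_k$. Since $2e^{-H}=\gamma/32$,
$$64c_k\le8\sum_{i<k}\Big(\frac\gamma{32}\Big)^{k-i}\big(m_i(a_i)_++m_k(a_k)_++2m_ib_i\big).$$
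Sum over $k\le K$, and use $\sum_{s\ge1}(\gamma/32)^s\le\gamma/16$ and (17):
$$64\sum_{k\le K}c_k\le\gamma\Big(\sum_{i\le K}m_i(a_i)_++B\Big)\le\gamma\big(S(t_K)+2B\big).\tag{18}$$

**Conclusion.** In both regimes, $c_k$ is $\mathcal G_k$-measurable and $\chi_k$ is $\mathcal G_{k+1}$-measurable, so Lemma 1(c) applies. Sum (14) and (15) over $k\le K$, and use (17) and (18) at $\min\{K,T-1\}$. With probability at least $1-\delta$, for all $K$,
$$\sum_{k\le K}m_{k+1}\big(L(\hat v_k)-r\big)_+\le(\lambda^2+\gamma)S(t_K)+(\lambda^2+2\gamma)B+704+64\log\frac1\delta.$$

The output $\hat v_k$ is used for $m_{k+3}\le\lambda^3m_{k+1}$ sample sizes, and it is used before time $N$ only if $t_k\le N$. The first $t_3\le C/\gamma$ outputs contribute at most one each. The theorem follows from $\lambda^2+\gamma\le\lambda^3\le2$. ∎

## Appendix C. Proof of Theorem 3

Let $L$ be the risk of the mix loss, let $r=\sum_j\rho_jR(f_j)$, and assume $\operatorname{KL}(\rho,\pi)<\infty$. By (4), it suffices to prove that, with probability at least $1-\delta$,
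$$\sum_{n\ge0}\big(L(\tilde g_n)-r\big)_+\le(\tfrac12+\varepsilon)\operatorname{KL}(\rho,\pi)+\operatorname{Rem}(\varepsilon,\delta).\tag{19}$$

Put $U_{n,j}=\ell(w_n,Z_{n+1})-(f_j(X_{n+1})-Y_{n+1})^2\in[-1,1]$ and $U_n=\sum_j\rho_jU_{n,j}$. Apply Lemma 1(b) to $2U_{n,j}$ times a $\operatorname{Bernoulli}(1-\gamma)$ variable. Since $e^{-2}\ge\frac18$,
$$\log\frac{w_{n+1,j}}{w_{n,j}}=\log\big(\gamma+(1-\gamma)e^{2U_{n,j}}\big)\ge2(1-\gamma)\Big(U_{n,j}+\frac\gamma8U_{n,j}^2\Big).$$
Each $w_t$ is a probability vector, so $\sum_j\rho_j\log(w_{t,j}/\pi_j)\le\operatorname{KL}(\rho,\pi)$. Sum over $n<t$, average over $\rho$, and use Jensen's inequality for the square:
$$\sum_{n<t}\Big(U_n+\frac\gamma8U_n^2\Big)\le\frac{\operatorname{KL}(\rho,\pi)}{2(1-\gamma)}.$$

Given $Z_1,\dots,Z_n$, the mean of $U_n$ is $L(w_n)-r$. Apply Lemma 1(a) conditionally to $\gamma U_n/8$, and then Lemma 1(c) with all $c_k=0$. With probability at least $1-\delta/2$, for all $t$,
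$$\sum_{n<t}\big(L(w_n)-r\big)\le\frac{\operatorname{KL}(\rho,\pi)}{2(1-\gamma)}+\frac8\gamma\log\frac2\delta.$$
Combine this with Theorem 1 at confidence $\delta/2$, and let $N\to\infty$. For $\gamma=\varepsilon/10\le\frac1{20}$, we have $(1+\gamma)^6/(1-\gamma)\le1+\varepsilon$. This proves (19). ∎

## Appendix D. Proof of Theorem 2

We show that the commitment step adds little area (Lemma 3) and gives zero excess risk with exponential probability (Lemma 5). Throughout, $L$ is the risk of the mix loss, $f_\star$ is an optimal dictionary element, $w$ is fixed, and $\hat f$ is the output of Algorithm 2.

For $q\le m$, let $\hat u_q$ be the $Q$-step of $u_q$ and $\sigma_w$, whether or not it is returned. Lemma 2 and (4) give
$$R(\hat u_q)\le R(u_q)+\frac{64\zeta_q}m,\qquad R(\hat u_q)\le L(w)+\frac{64\zeta_q'}m,\tag{20}$$
where $\zeta_q,\zeta_q'\ge0$ and $\mathbb Ee^{\zeta_q},\mathbb Ee^{\zeta_q'}\le5$.

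### D.1 The Cost of Commitment

**Lemma 3.** *The overshoot $O=\big(R(\hat f)-\max\{L(w),R^\star\}\big)_+$ satisfies $\mathbb Ee^{mO/128}\le1+m^{-2}$.*

*Proof.* Rules 1 and 4 give $O=0$ by (4). Assume that rule 1 does not apply. We bound the contributions of rules 2 and 3 to $\mathbb E[e^{mO/128}-1]$.

*Rule 2.* Fix a nonempty set $A$, and let $E_A$ be the event that rule 2 is used with this set. Put $U=\ell(w^A,\cdot)-\ell(w,\cdot)\in[-1,1]$. On $E_A$ we have $O\le(PU)_+$, so assume $PU>0$. We bound $\mathbb P(E_A)$ in two ways.

First, on $E_A$ the function $p_{w^A}$ agrees on the block with $p_j$ for the confirmed $j$. Hence $P_m[p_w/p_{w^A}]\le1$. Since $p_w/p_{w^A}=e^{2U}\ge(1+U)^2$, it follows that $P_m[U/2+U^2/4]\le0$. Lemma 1(a) and Markov's inequality give
$$\mathbb P(E_A)\le e^{-mPU/2}.$$

Second, Jensen's inequality gives $P[p_w/p_{w^A}]>1$. As $p_w=w(A)p_{w^A}+\sum_{i\notin A}w_ip_i$, some fixed $i\notin A$ has $P[p_i/p_{w^A}]>1$. On $E_A$, the empirical mean of this ratio is at most $1-\tau$. The ratio lies in $[0,e^2]$, so Hoeffding's inequality gives
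$$\mathbb P(E_A)\le e^{-2m\tau^2/e^4}\le e^{-\sqrt m/28}.$$

The geometric mean of the two bounds gives $e^{mPU/4}\,\mathbb P(E_A)\le e^{-\sqrt m/56}$. Thus all sets $A$ together contribute at most $2^Me^{-\sqrt m/256}$.

*Rule 3.* Let $E_q$ be the event that this rule is used with index $q$ and $O>0$.

If $R(u_q)>R^\star-\tau/2$, we use that $E_q$ requires $\widehat R(u_q)-\widehat R(f_\star)\le-\tau$. By Hoeffding's inequality, this has probability at most $e^{-m\tau^2/8}$. If instead $R(u_q)\le R^\star-\tau/2$, then (20) shows that $E_q$ requires $\zeta_q>m\tau/128$. In both cases, $\mathbb P(E_q)\le5e^{-\sqrt m/128}$.

On $E_q$, (20) also gives $mO/128\le\zeta_q'/2$. By the Cauchy–Schwarz inequality, $E_q$ contributes at most $5e^{-\sqrt m/256}$.

The total is at most $(2^M+5m)e^{-\sqrt m/256}$. This is at most $m^{-2}$ because rule 1 does not apply. ∎

### D.2 Zero Excess Risk

**Lemma 4.** *At least one of the following holds:*

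(a) *$P[p_j/p_\star]<1$ for every $j$ with $P(f_j(X)\ne f_\star(X))>0$;*

(b) *$R(u_q)<R^\star$ for some $q$.*

*Proof.* Suppose (a) fails for $j$. Put $g=f_j-f_\star$ and $\psi=\psi_{\star j}$. The ratio
$$(p_j/p_\star)(x,y)=\exp\big(4g(x)(y-f_\star(x))-2g(x)^2\big)$$
is convex in $y$. On $[0,1]$, it is therefore at most its chord $\theta(x)+(y-f_\star(x))\psi(x)$, where $\theta(x)$ is its mean under $y\sim\operatorname{Bernoulli}(f_\star(x))$.

Hoeffding's lemma gives $\theta(x)\le1$. The inequality is strict when $g(x)\ne0$, because the second derivative of a Bernoulli log-moment generating function equals $\frac14$ at no more than one point. Hence $\mathbb E\theta(X)<1\le P[p_j/p_\star]$, which forces $\mathbb E[(Y-f_\star(X))\psi(X)]>0$.

It follows that $R(f_\star+\psi/s)<R^\star$ for large $s$. Clipping does not increase the risk, so (b) holds. ∎

**Lemma 5.** *There are $C',c'>0$, depending on $(P,\mathcal F)$ but not on $w$ or $m$, such that $\mathbb P(R(\hat f)>R^\star)\le C'e^{-c'm}$.*

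*Proof.* We may assume that $m$ is large, so rule 1 does not apply. Outside an event of exponentially small probability, both of the following hold.

- Two dictionary elements agree on the block only if they agree almost surely.
- No suboptimal $j$ is confirmed. Indeed, Jensen's inequality gives $P[p_\star/p_j]\ge e^{2\mathcal E(f_j)}>1$, and Hoeffding's inequality applies.

If rule 2 is then used, all functions indexed by $A$ agree almost surely with one optimal function. So $R(\hat f)\le L(w^A)=R^\star$.

In case (a) of Lemma 4, the index $\star$ is confirmed outside an event of exponentially small probability, by Hoeffding's inequality and $\tau\to0$. Rule 2 is then used, as required.

In case (b), fix $q$ with $R(u_q)=R^\star-8\Delta$ for some $\Delta>0$. Take $m\ge q$ large enough that $\tau\le\Delta$. With probability at least $1-2(m+M)e^{-2m\Delta^2}$, all of $u_1,\dots,u_m$ and $f_1,\dots,f_M$ have empirical risk within $\Delta$ of their risk. The selected $u$ then satisfies
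$$\widehat R(u)\le R^\star-7\Delta\le\min_j\widehat R(f_j)-\tau,\qquad R(u)\le R^\star-6\Delta.$$
So rule 2 or rule 3 is used. By (20), with probability at least $1-5me^{-m\Delta/64}$, we have $R(\hat u_{q'})\le R(u_{q'})+\Delta$ for all $q'\le m$. On this event, rule 3 returns a predictor with risk below $R^\star$. ∎

### D.3 Completing the Proof

*Part 1.* Let $O_k$ be the overshoot for $w=\hat v_k$ on block $k+2$. For $t_{k+2}\le n<t_{k+3}$,
$$\mathcal E(\hat f_n)_+\le\big(L(\tilde g_n)-R^\star\big)_++O_k.$$
For $n<t_3$, the same holds without the last term. Apply (19) with $\rho$ the point mass at $f_\star$. With probability at least $1-\delta/2$, the first terms sum to at most $(\frac12+\varepsilon)\log M+\operatorname{Rem}(\varepsilon,\delta/2)$.

The vector $\hat v_k$ is $\mathcal G_{k+1}$-measurable and has positive entries, so Lemma 3 applies conditionally on $\mathcal G_{k+1}$. We have $\sum_km_k^{-2}\le1$ and $m_{k+3}\le2m_{k+2}$. Lemma 1(c) therefore gives, with probability at least $1-\delta/2$,
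$$\sum_km_{k+3}O_k\le256\big(1+\log(2/\delta)\big).$$
Add the two bounds and enlarge the constant in $\operatorname{Rem}$.

*Part 2.* By (12), the estimator is constant on an interval of at least $\gamma(n+1)/2$ sample sizes that contains $n$. Hence $\frac12\gamma(n+1)\,\mathcal E(\hat f_n)\le\operatorname{Area}$, and $\gamma=\varepsilon/10$.

*Part 3.* For $t_{k+2}\le n<t_{k+3}$, (12) gives $m_{k+2}\ge\gamma n/4$. Apply Lemma 5 conditionally on $\mathcal G_{k+1}$, and enlarge $C'$ to cover $n<t_3$. ∎
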